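# On the tail dependence of minimum information multivariate copula families

Claude

*Autonomous unpublished manuscript*

**Abstract** Among the distributions of $d$ standard exponential variables with a common correlation $\rho\in(0,1)$, one has minimum information relative to independence. We determine the upper tail of its copula in terms of the Lagrange multiplier $\lambda$ of the correlation constraints. If $\lambda\ge\log(d-1)/(\pi^2d)$, the copula is attracted to a Hüsler–Reiss copula. Below this threshold, which is positive once $d\ge3$, the tail approaches a log-periodic cycle and the tail dependence coefficient does not exist. For $d\ge3$, the upper limit of the conditional exceedance probability tends to an explicit positive constant as $\rho\to0$.

**Keywords** Copulas · Information · Tail dependence · Hüsler–Reiss distribution · Total positivity

## 1 Introduction

In risk analysis a joint distribution often has to be built from marginal distributions and a few correlations. A common choice is the copula which meets the specification and has least information relative to independence (Meeuwissen and Bedford 1997). Bedford and Wilson (2014) showed that, in two dimensions, its density is an explicit kernel multiplied by normalizing functions of one variable. Their constraint functions are continuous on the closed square, so the density is bounded and there is no tail dependence.

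In their Sect. 5.1, however, they propose constraint functions such as $F_V^{-1}(x)F_W^{-1}(y)$, which fix a product moment of the original variables. These are usually unbounded, and the joint extremes then depend on normalizing functions for which there is no formula. In this paper we ask whether the resulting copula has a tail dependence coefficient at all.

We answer this for $d$ standard exponential variables with a common correlation $\rho\in(0,1)$. Neither the exponential tail nor the kernel changes shape when the threshold is raised, so one would expect the joint tail to settle down. It does so exactly when the Lagrange multiplier, which increases with $\rho$, satisfies

$$\lambda\ \ge\ \lambda_d=\frac{\log(d-1)}{\pi^2d}.$$

The limit is then of Hüsler–Reiss type. This half of the result holds for every continuous marginal distribution with finite variance and an exponential-type tail of rate one. For exponential marginals and $\lambda<\lambda_d$, the tail instead approaches a cycle of least period $2/(d\lambda)$ in the threshold $s$, and $P(X_2>s\mid X_1>s)$ has no limit. Since $\lambda_2=0$, this needs at least three variables. For fixed $\rho$ it happens in all sufficiently high dimensions. For $d=3$, the upper limit of the conditional probability tends to about $0.184$ as $\rho\to0$, although the copula tends to independence.

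The most general existence theory for these models is that of Sei and Yano (2024), which allows any dimension and unbounded constraints. For normal marginals the solution is normal, and so tail independent (Sibuya 1960). Kurowicka and van Horssen (2015) and Sukeda and Sei (2024) start from tail dependent Archimedean copulas and calculate their local dependence near a corner. Our problem runs in the opposite direction. Tails of unregularized optimal transport plans were studied by de Valk and Segers (2018). The model of Hüsler and Reiss (1989) is the natural candidate for a limit, because its exponent measure has a log-quadratic density (Engelke and Hitz 2020). Copulas without a tail dependence coefficient have been constructed as counterexamples (Kortschak and Albrecher 2009). We know of no earlier work in which they arise from a correlation specification, or in which the threshold $\lambda_d$ appears.

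Two ideas are borrowed from dynamical systems. The first is that counting zeros can reduce an infinite-dimensional problem to a plane curve (Fiedler and Mallet-Paret 1989; Mallet-Paret and Sell 1996). The second is to compare a solution with its reflections (Angenent and Fiedler 1988; Chen and Matano 1989). Our equation has a kernel of infinite range in both directions, so the theorems of those papers do not apply to it directly.

Section 2 collects the background. In Sect. 3 we show that the normalizing function approaches a constant or a cycle, and in Sect. 4 we decide which. The tail dependence is calculated in Sect. 5, and Sect. 6 concludes.

## 2 Copulas, tails and sign changes

### 2.1 Minimum information copulas

Throughout, $d\ge2$ and $m=d-1$. Let $\mu$ be a distribution with continuous distribution function $F$ and finite variance $\sigma^2$, and write $\bar F=1-F$. If $P$ has all its marginals equal to $\mu$, the information of its copula relative to the uniform copula is the Kullback–Leibler divergence $I(P;\mu^{\otimes d})$. We minimize this subject to $\operatorname{Corr}(X_i,X_j)=\rho$ for all $i\ne j$.

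Let $\varphi_t$ be the centred normal density with variance $t$, with the convention $\varphi_0*g=g$. For $\lambda>0$ put

$$\tau=\frac1{d\lambda},\qquad \varphi=\varphi_\tau,\qquad K(x)=\int\prod_{i=1}^d\varphi(x_i-z)\,\mathrm dz\ \propto\ \exp\Big\{-\frac\lambda2\sum_{i<j}(x_i-x_j)^2\Big\}.$$

Thus $\lambda$ is the multiplier of each product $x_ix_j$. We quote a special case of Theorem 1 of Sei and Yano (2024).

**Theorem 1** *Let $H\in L_1(\mu^{\otimes d})$ be bounded above. There is exactly one distribution with marginals $\mu$ whose density relative to $\mu^{\otimes d}$ is $\exp\{H(x)-\sum_ia_i(x_i)\}$, where the $a_i$ are measurable and their sum is integrable under that distribution.*

**Proposition 1** *For each $\rho\in(0,1)$ there is a unique minimum information distribution. It has the form*

$$P_\lambda(\mathrm dx)=K(x)\prod_i\alpha(\mathrm dx_i)$$

*for a measure $\alpha$. The map $\rho\mapsto\lambda$ is an increasing bijection from $(0,1)$ to $(0,\infty)$, and*

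$$\lambda\sigma^2(1-\rho)(1+m\rho)\le\rho.\tag{1}$$

*Proof* Apply Theorem 1 to $H=\log K$. By uniqueness the distribution is exchangeable, so it has the stated form. The marginal constraint is

$$\{\varphi*(\varphi*\alpha)^m\}(x)\,\alpha(\mathrm dx)=\mu(\mathrm dx).\tag{2}$$

If $J$ is an interval of length one, then $K$ is bounded below on $J^d$. Hence, for a constant $c=c(d,\tau)$,

$$\alpha(J)^d\le c\,\mu(J).\tag{3}$$

The function in braces in (2) is therefore bounded. As the Gaussian convolution of a positive function, it is also at least a positive multiple of $e^{-x^2/\tau}$. So $\log(\mathrm d\alpha/\mathrm d\mu)\in L_1(\mu)$, and every $P$ with marginals $\mu$ satisfies

$$I(P;\mu^{\otimes d})+\frac\lambda2E_P\sum_{i<j}(X_i-X_j)^2=I(P;P_\lambda)+\text{constant}.$$

Thus $P_\lambda$ is the unique minimizer of the left side, and it solves our problem for its own correlation $\rho(\lambda)$. Adding the strict inequalities for two values of $\lambda$ shows that $\rho(\lambda)$ is strictly increasing. The distributions with marginals $\mu$ form a weakly compact set, on which $I$ is lower semicontinuous and the expectation is continuous. Uniqueness therefore makes $\rho(\lambda)$ continuous on $[0,\infty)$, with $\rho(0)=0$.

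For (1), rescale so that $\sigma=1$, and regard the variable of integration in $K$ as a random variable $Z$. Given $Z$, the $X_i$ are independent and identically distributed. Given $X$, the variable $Z$ is normal with mean $\bar X$ and variance $\tau/d$. With $M=E[X_1\mid Z]$ and $b=(1+m\rho)/d$,

$$\operatorname{Var}M=\rho,\qquad\operatorname{Cov}(M,Z)=b,\qquad\operatorname{Var}Z=b+\tau/d.$$

The inequality $b^2\le\rho(b+\tau/d)$ rearranges to (1). It also shows that $\rho\to1$ as $\lambda\to\infty$. □

### 2.2 Tail dependence

Write

$$\chi(s)=P(X_2>s\mid X_1>s).$$

For marginals unbounded above, the *tail dependence coefficient* of the copula is $\lim_{s\to\infty}\chi(s)$. This limit exists whenever the copula is in the domain of attraction of an extreme value copula.

We say that $F$ has an *exponential-type tail of rate one* if $\bar F(s+x)/\bar F(s)\to e^{-x}$ for all $x$ as $s\to\infty$. The gamma, logistic, Laplace and Gumbel distributions with unit scale are examples. For such marginals, attraction to the Hüsler–Reiss copula with common variogram $2\tau$ means that

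$$\frac{P(X_i>s+x_i\text{ for some }i)}{\bar F(s)}\to E\max_i e^{\varepsilon_i-\tau/2-x_i}\qquad(x\in\mathbb R^d),\tag{4}$$

where the $\varepsilon_i$ are independent with density $\varphi$. The tail dependence coefficient is then $2\{1-\Phi(\sqrt{\tau/2})\}$, with $\Phi$ the standard normal distribution function.

### 2.3 Sign changes

For bounded $g$ and $t>0$, the function $\varphi_t*g$ is real analytic and determines $g$ almost everywhere. If $g$ is even, $2\ell$-periodic and non-increasing on $[0,\ell]$, then so is $\varphi_t*g$, by the maximum principle for its derivative.

Let $S(g)$ be the number of sign changes of $g$, and $N(g)$ its number of zeros counted with multiplicity. A multiple zero contributes at least two to $N-S$. We need the following theorem of Sturm.

**Theorem 2** *Let $g$ be bounded, piecewise continuous and not almost everywhere zero, and let $t>0$. Then $N(\varphi_t*g)\le S(g)$, where both sides are counted*

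(a) *on the line, or*

(b) *on the circle, if $g$ is periodic, or*

(c) *on a closed interval or half-line, provided that at each finite endpoint $g$ is continuous and $\varphi_r*g\ne0$ for $0\le r\le t$.*

See Karlin (1968), Matano (1982) and Angenent (1988). The maximum principle prevents $S$ from increasing, and a zero of multiplicity $k$ comes from $k$ simple zeros at slightly earlier times.

**Lemma 1** *Let $u(\cdot,t)=\varphi_t*w$, with $w$ bounded and not almost everywhere zero. Suppose that smooth functions $u_n$ converge to $u$, with all $x$-derivatives, locally uniformly on $\mathbb R\times(0,\tau)$. If each $u_n(\cdot,t)$, $0<t<\tau$, has only simple zeros, then so does each $u(\cdot,t)$, $0<t<\tau$.*

*Proof* Suppose that $u(\cdot,t_0)$ has a multiple zero. Choose a compact interval $J$ around it, and $t_1<t_0<t_2$, so that $u\neq0$ at the ends of $J$ for $t\in[t_1,t_2]$. Counting on $J$, Theorem 2 gives

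$$N(u(\cdot,t_2))\le S(u(\cdot,t_0))\le N(u(\cdot,t_0))-2\le S(u(\cdot,t_1))-2.$$

For large $n$, therefore, $u_n$ has fewer zeros in $J$ at time $t_2$ than at time $t_1$. But its zeros are simple and avoid the ends of $J$, so their number is constant by the implicit function theorem. □

## 3 The normalizing function

For a function $A\ge0$ on $\mathbb R$ put $B=\varphi*A$ and $C=\varphi*B^m$, and define the measure

$$\nu_A(\mathrm dy)=\prod_iA(y_i)\Big\{\int e^{-z-\tau/2}\prod_i\varphi(y_i-z)\,\mathrm dz\Big\}\mathrm dy.$$

Evaluating the integral shows that $\nu_A=K\prod_i\alpha(\mathrm dy_i)$, where

$$\alpha(\mathrm dx)=\kappa e^{-x/d}A(x)\,\mathrm dx,\qquad\kappa=e^{-m\tau/(2d^2)}.\tag{5}$$

The identity

$$e^{-z-\tau/2}\varphi(x-z)=e^{-x}\varphi(x-\tau-z)\tag{6}$$

shows that each marginal of $\nu_A$ has density $e^{-x}A(x)C(x-\tau)$.

**Definition 1** A *solution with edge* $\ell\in[-\infty,\infty)$ is a measurable function $A\ge0$ which vanishes for $x\le\ell$ and satisfies

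$$A(x)\,C(x-\tau)=1\qquad(x>\ell).\tag{7}$$

The set of solutions with edge $-\infty$ is denoted by $\mathcal E$.

For standard exponential marginals we have $P_\lambda=\nu_{A_0}$, where $A_0$ is a solution with edge $0$. Translates of solutions are solutions, and the only constant solution is $1$. We shall also use the smoothed function $U=\varphi_{\tau/2}*A$. Subscripts and tildes on $A$ carry over to $B$, $C$ and $U$.

**Lemma 2** *There is a constant $M=M(d,\tau)$ such that every solution satisfies $1/M\le A\le M$ and $|A'|\le M$ to the right of its edge, where it is real analytic.*

*Proof* Let $J\subset(\ell,\infty)$ have length one and put $a=\int_JA$. For $x\in J$ we have $C(x-\tau)\ge ca^m$ with $c=c(d,\tau)>0$, so $A\le1/(ca^m)$ on $J$. Integration gives $a^d\le1/c$. Hence $B$ and $C$ are uniformly bounded, and (7) bounds $A$ below. This bounds $a$ below, and so bounds $A$ above. The other statements follow from $A=1/C(\cdot-\tau)$. □

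By the Arzelà–Ascoli theorem and dominated convergence, $\mathcal E$ is compact under locally uniform convergence. Likewise, every sequence $A_0(\cdot+s_n)$ with $s_n\to\infty$ has a subsequence converging to a member of $\mathcal E$. Let $\Omega$ be the set of these limits. As the limit set of a relatively compact trajectory, it is compact, connected and invariant under translations.

The next lemma is the main step. Two solutions cross infinitely often, so Theorem 2 gives no useful bound for their difference. We get round this by means of a positive operator which allows the difference to be truncated.

**Lemma 3** *Let $A$ and $\tilde A$ be solutions with edges $\ell>\tilde\ell\ge-\infty$. For $0<t<\tau$, all zeros of $\varphi_t*(\tilde A-A)$ are simple.*

*Proof* Take $\ell=0$. Write $w=\tilde A-A=f+g$, with $f$ supported on $(-\infty,0]$ and $g$ on $(0,\infty)$. Then $f\ge0$ and $f\ne0$. Put

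$$p=A\tilde A,\qquad q=\sum_{j=0}^{m-1}\tilde B^jB^{m-1-j}.$$

The function $q$ is positive and bounded, and $p$ is bounded above and below on $(0,\infty)$. Subtracting the two equations (7) gives $g=-Lw$, where

$$(Lw)(x)=p(x)\,\{\varphi*(q\cdot(\varphi*w))\}(x-\tau),\qquad x>0.$$

Let $\mathcal H=L_2((0,\infty),e^{-x}p(x)^{-1}\mathrm dx)$, with its members extended by zero. By (6),

$$\langle Lg_1,g_2\rangle_{\mathcal H}=e^{-\tau/2}\int(\varphi*g_1)(\varphi*g_2)\,q\,e^{-z}\,\mathrm dz.$$

Also $\int(\varphi*g_1)^2e^{-z}\mathrm dz\le e^{\tau/2}\int g_1^2e^{-x}\mathrm dx$ by Jensen's inequality. So $L$ is a bounded, self-adjoint, non-negative operator on $\mathcal H$. The functions $g$ and $Lf$ are bounded, and so belong to $\mathcal H$.

Let $\Pi_n$ be multiplication by the indicator of $(0,n)$. The operator $1+\Pi_nL\Pi_n$ has an inverse of norm at most one. Hence there is a function $g_n$ with

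$$g_n=-\Pi_nL(f+g_n).$$

We have $(1+\Pi_nL\Pi_n)(g_n-\Pi_ng)=\Pi_nL(g-\Pi_ng)$, so $g_n\to g$ in $\mathcal H$.

The function $w_n=f+g_n$ is bounded. It is non-negative on $(-\infty,0]$ and zero beyond $n$. On $(0,n)$ its sign is opposite to that of $\psi_n(\cdot-\tau)$, where $\psi_n=\varphi*(q\cdot(\varphi*w_n))$ is analytic and not identically zero. Hence $S(w_n)$ is finite and at most $S(\psi_n)+1$. With $u_n=\varphi_t*w_n$, three applications of Theorem 2(a) give

$$N(u_n)\le S(w_n)\le S(\psi_n)+1\le S(\varphi*w_n)+1\le S(u_n)+1.$$

So $u_n$ has no multiple zero. By the Cauchy–Schwarz inequality, convergence in $\mathcal H$ implies the convergence required in Lemma 1, which completes the proof. □

**Lemma 4** *If $A$ and $\tilde A$ are different solutions, then $\tilde U-U$ changes sign on every half-line $(x_0,\infty)$.*

*Proof* Suppose that a bounded function $g$ is non-negative, and not almost everywhere zero, on $(x_0,\infty)$. Then $\varphi_t*g(x)>0$ for large $x$. Indeed, for some $x_1>x_0$ the contribution from $(x_0,\infty)$ is at least a positive multiple of $\varphi_t(x-x_1)$, and the rest is $o(\varphi_t(x-x_1))$.

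If the lemma fails, we may assume that the non-zero analytic function $\tilde U-U$ is non-negative on a right half-line. Then $\tilde B-B$, $\tilde B^m-B^m$ and $\tilde C-C$ are in turn positive for large $x$. By (7), $\tilde A-A$ is negative for large $x$. So $\tilde U-U$ is too, which is a contradiction. □

We can now show that $A_0$ controls every solution on the whole line.

**Proposition 2** *For all $A\in\mathcal E$ and $x\in\mathbb R$,*

$$\liminf_{s\to\infty}U_0(s)\le U(x)\le\limsup_{s\to\infty}U_0(s).$$

*Proof* We have $U\ge1/M$, while $U_0\to0$ at $-\infty$. So $U-U_0$ is positive on a left half-line which does not depend on $A$. By Lemmas 3 and 4, its zeros are simple and form a sequence $z_1(A)<z_2(A)<\cdots$ tending to infinity.

Simplicity makes each $z_j$ continuous, and hence bounded, on the compact set $\mathcal E$. For each $R$ the compact sets $\{z_j\le R\}$ decrease to the empty set, so $\min_{\mathcal E}z_j\to\infty$.

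The map $h\mapsto h+z_j(A(\cdot+h))$ is continuous and onto $\mathbb R$. Choose $h$ at which it equals $x$. Then $U(x)=U_0(z)$ for $z=z_j(A(\cdot+h))\ge\min_{\mathcal E}z_j$. Now let $j\to\infty$. □

**Proposition 3** *Either $\Omega=\{1\}$, or $\Omega$ is the set of translates of one non-constant periodic solution.*

*Proof* The plane curve $\gamma(x)=(U_0(x),U_0'(x))$ never meets itself, by Lemma 3 applied to $A_0$ and its translates. By Lemmas 3 and 4 with $\tilde A=1$, the function $U_0$ crosses the level $1$ upwards at points $x_1<x_2<\cdots$ tending to infinity, with slopes $v_k>0$. These are the only meetings of $\gamma$ with $\Sigma=\{1\}\times(0,\infty)$, and at each of them $\gamma$ crosses from left to right.

We use the Poincaré–Bendixson argument. The arc $\gamma[x_k,x_{k+1}]$ and the segment of $\Sigma$ between its ends form a Jordan curve. After $x_{k+1}$, the curve $\gamma$ enters the complementary component which adjoins the right side of the segment. It stays there, since it cannot meet the arc and can reach the segment only from the left. That component meets $\Sigma$ only on the far side of $(1,v_{k+1})$ from $(1,v_k)$. So the bounded sequence $v_k$ is monotone and has a limit $v$.

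Let $A\in\Omega$ be different from $1$. By Lemmas 1 and 3, the zeros of $U-1$ are simple. By Lemma 4, infinitely many of them are upward crossings. Each is a limit of upward crossings of translates of $U_0$, so it has slope $v$.

Next, a member of $\Omega$ is determined by $(U(0),U'(0))$. Indeed, the difference of two members is a limit of differences of distinct translates of $A_0$. By Lemmas 1 and 3, the corresponding $\tilde U-U$ vanishes identically if it has a multiple zero.

It follows that whenever a non-constant member of $\Omega$ is translated to put an upward crossing at the origin, the same function results. So $\Omega\setminus\{1\}$ is empty or consists of the translates of one periodic function. In the second case it is closed, and connectedness excludes $1$ from $\Omega$. □

## 4 Periodic solutions

It remains to decide when a non-constant periodic solution exists. Define

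$$\mathcal Tg=\frac1{\varphi*(\varphi*g)^m}.$$

A member of $\mathcal E$ satisfies $\mathcal TA=A(\cdot+\tau)$. The map $\mathcal T$ commutes with translations and reflections, and this restricts the period.

**Proposition 4** *Let $A\in\mathcal E$ be periodic and non-constant. Then its least period is $2\tau/k$ for an odd integer $k$. After a translation, $A$ is even and strictly decreasing on $[0,\tau/k]$.*

*Proof* Write $A^{(j)}=\mathcal T^jA=A(\cdot+j\tau)$ and $B^{(j)}=\varphi*A^{(j)}$. Fix $y$, let $R$ be reflection about $y$, and suppose first that $RA\ne A$. For $j\ge0$ and $0\le t\le\tau$ put

$$\begin{aligned}W(\cdot,2j\tau+t)&=(-1)^j\,\varphi_t*\{A^{(j)}-RA^{(j)}\},\\ W(\cdot,(2j+1)\tau+t)&=(-1)^j\,\varphi_t*\{(B^{(j)})^m-(RB^{(j)})^m\}.\end{aligned}$$

At times where two of these definitions apply, they differ by a positive smooth factor. Signs and multiplicities are therefore unambiguous. No $W(\cdot,t)$ is identically zero.

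By Theorem 2(b), $N(W(\cdot,t'))\le S(W(\cdot,t))<\infty$ for $t<t'$. So $S$ is eventually constant, and from then on all zeros are simple. Since $W(y,t)=0$ for all $t$, the derivative $W_x(y,t)$ is eventually non-zero and of one sign. Taking $t=2j\tau$, we find that

$$(-1)^jA'(y+j\tau)\ \text{ is non-zero and of one sign for all large }j.\tag{8}$$

If instead $RA=A$, then $RA^{(j)}=A^{(j)}$ and $A'(y+j\tau)=0$ for all $j$.

In both cases $A'(y+j\tau)A'(y+j\tau+\tau)\le0$ for large $j$. Let $j\to\infty$ along a sequence for which $j\tau\to0$ modulo a period of $A$. This gives $A'(y)A'(y+\tau)\le0$ for every $y$. As $A'$ is analytic, translation by $\tau$ exchanges local maxima and minima.

At a local extremum $y$, therefore, (8) fails, and $A$ is symmetric about $y$. So the extrema are equally spaced, the least period is twice their spacing, and $\tau$ is an odd multiple of that spacing. □

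**Proposition 5** *The set $\mathcal E$ contains a non-constant periodic function if and only if*

$$\delta_*:=\frac1{\pi d}\Big(\log m-\frac{\pi^2}\tau\Big)>0,$$

*that is, if and only if $\lambda<\lambda_d$. Any even $2\tau$-periodic member $A$ which is strictly decreasing on $[0,\tau]$ satisfies*

$$-(\log A)'(x)\ge\delta_*\sin(\pi x/\tau)\qquad(0\le x\le\tau).\tag{9}$$

*Proof* Let $g$ be positive, $2\tau$-periodic and continuously differentiable. By the transformation of Hopf (1950), $v(\cdot,t)=-(\log\varphi_t*g)'$ solves Burgers' equation

$$v_t=\tfrac12v_{xx}-vv_x.$$

It has mean zero. Integrating over a period and using Wirtinger's inequality,

$$\frac{\mathrm d}{\mathrm dt}\int v^2=-\int v_x^2\le-\frac{\pi^2}{\tau^2}\int v^2.$$

Equality throughout $(0,\tau)$ would make each $v(\cdot,t)$ a first harmonic. Then $vv_x=\frac12v_{xx}-v_t$ would be both a second and a first harmonic, forcing $v=0$. So for non-constant $g$,

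$$\|(\log\varphi*g)'\|_2<e^{-\pi^2/(2\tau)}\|(\log g)'\|_2.$$

A non-constant periodic solution has period $2\tau$ by Proposition 4. Taking $g=A$ and then $g=B^m$ gives

$$\|(\log A)'\|_2=\|(\log C)'\|_2<me^{-\pi^2/\tau}\|(\log A)'\|_2.$$

Hence $\delta_*>0$ is necessary.

Now let $g$ also be even. Say that $g$ has *steepness* $\delta\ge0$ if $-(\log g)'\ge\delta\sin(\pi x/\tau)$ on $[0,\tau]$. The function

$$\underline v(x,t)=\delta\exp\Big\{-\Big(\frac{\pi^2}{2\tau^2}+\frac{\pi\delta}\tau\Big)t\Big\}\sin\frac{\pi x}\tau$$

is a subsolution of Burgers' equation on $[0,\tau]$, because $\underline v_x\le\pi\delta/\tau$. Both $v$ and $\underline v$ vanish at $0$ and $\tau$. By the comparison principle, if $g$ has steepness $\delta$ then $\varphi*g$ has steepness $\delta e^{-\pi^2/(2\tau)-\pi\delta}$. Raising to the power $m$ multiplies steepness by $m$, and passing from $C$ to $1/C(\cdot-\tau)$ preserves it. Consequently $(\mathcal Tg)(\cdot-\tau)$ has steepness

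$$m\delta\, e^{-\pi^2/\tau-\pi d\delta}=\delta\,e^{\pi d(\delta_*-\delta)}.\tag{10}$$

Suppose that $\delta_*>0$. Consider the closed convex set of even $2\tau$-periodic $C^1$ functions $f$ for which $f(0)=0$ and $e^f$ has steepness $\delta_*$. By (10), it is mapped into itself by the continuous map

$$f\mapsto\log(\mathcal Te^f)(\cdot-\tau)-\log(\mathcal Te^f)(-\tau).$$

The image is bounded in $C^2$, because convolution with $\varphi$ has a smooth positive kernel on the circle. Schauder's theorem gives a non-constant $f$ and a constant $b>0$ with $(\mathcal Te^f)(\cdot-\tau)=be^f$. Then $b^{1/d}e^f\in\mathcal E$.

Finally, let $A$ be as in the last assertion. The strong maximum principle and the boundary point lemma, applied to $-(\varphi_t*B^m)'$ on $[0,\tau]$, show that $C$ has positive steepness. Hence so does $A$. If $\delta$ is the largest steepness of $A$, then (10) gives $\delta\ge\delta e^{\pi d(\delta_*-\delta)}$, so $\delta\ge\delta_*$. □

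These results combine to describe the normalizing function.

**Theorem 3** *If $\lambda\ge\lambda_d$, then $\mathcal E=\{1\}$ and $A_0(x)\to1$ as $x\to\infty$. If $\lambda<\lambda_d$, the limit points of $A_0(\cdot+s)$ as $s\to\infty$ are exactly the translates of one function $A_*$. This function is even, has least period $2\tau$ and is strictly decreasing on $[0,\tau]$.*

*Proof* If $\lambda\ge\lambda_d$, Propositions 3 and 5 give $\Omega=\{1\}$. So $A_0$ and $U_0$ tend to $1$, and Proposition 2 gives $\mathcal E=\{1\}$.

If $\lambda<\lambda_d$, then $\mathcal E$ has a non-constant member, so $U_0$ does not converge, by Proposition 2. By Propositions 3 and 4, $\Omega$ consists of the translates of an even function $A_*$ of least period $2\tau/k$ which decreases strictly on $[0,\tau/k]$. We must show that $k=1$.

Each of the functions $\varphi_t*A_*$ and $\varphi_t*B_*^m$, $0\le t\le\tau$, has its maximum at $0$. This maximum exceeds $1$. Otherwise $C_*\le1$, so $A_*\ge1$ by (7), so $C_*\ge1$, and hence $A_*=1$. Similarly $\min A_*<1$. Thus $A_*-1$ changes sign $k$ times on $[0,\tau]$.

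Take a large $s$ from a sequence along which $A_0(\cdot+s)\to A_*$. Then $\varphi_t*A_0$ and $\varphi_t*B_0^m$ exceed $1$ at $s$ for $0\le t\le\tau$. Counting on $(-\infty,s]$, Theorem 2(c) gives

$$S(C_0-1)\le S(B_0^m-1)=S(B_0-1)\le S(A_0-1)<\infty.$$

By (7), the number of sign changes of $A_0-1$ on $(-\infty,s+\tau]$ exceeds the left side by at most one. So $A_0-1$ changes sign at most once on $[s,s+\tau]$, and $k=1$. □

## 5 Calculating the tail dependence

We first pass from normalizing functions to probabilities.

**Lemma 5** *Let $F$ be as in Sect. 2.1, with an exponential-type tail of rate one. Every sequence $s\to\infty$ has a subsequence along which $\alpha_s=\bar F(s)^{-1/d}\alpha(s+\cdot)$ converges vaguely to a measure (5) with $A\in\mathcal E$. Along it, for every non-empty set $J$ of indices,*

$$\frac{P_\lambda(X_i>s+x_i,\ i\in J)}{\bar F(s)}\to\nu_A(y_i>x_i,\ i\in J).$$

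*For standard exponential marginals, $A$ is the limit of $A_0(\cdot+s)$.*

*Proof* The measures $\mu_s=\mu(s+\cdot)/\bar F(s)$ converge vaguely to $e^{-x}\mathrm dx$. For integers $k$ they satisfy $\mu_s[k,k+1]\le b^{|k|}$, where $b=\sup_x\bar F(x-1)/\bar F(x)<\infty$. The pair $(\alpha_s,\mu_s)$ satisfies (2) and (3). So the $\alpha_s$ obey a uniform exponential bound, and a subsequence converges vaguely.

By dominated convergence, the Gaussian convolutions in (2) converge locally uniformly. The limit therefore satisfies (2) with right side $e^{-x}\mathrm dx$, which means that it has the form (5) with $A\in\mathcal E$.

The shifted and rescaled distributions $K\prod_i\alpha_s(\mathrm dy_i)$ converge vaguely to $\nu_A$. Their mass on $\{y_i>x_i\}$ tends to $e^{-x_i}$, which is the mass of $\nu_A$ there. So their restrictions to this half-space converge weakly. The last assertion follows from (5). □

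**Theorem 4** *Let the common marginal distribution be continuous, with finite variance and an exponential-type tail of rate one. If $\lambda\ge\lambda_d$, the minimum information copula is attracted to the Hüsler–Reiss copula with common variogram $2/(d\lambda)$. In particular,*

$$\lim_{s\to\infty}\chi(s)=2\Big\{1-\Phi\Big(\frac1{\sqrt{2d\lambda}}\Big)\Big\}.$$

*Proof* By Theorem 3, every limit in Lemma 5 is $\nu_1$. Writing $y_i=z+\varepsilon_i$ in its definition gives

$$\nu_1(y_i>x_i\text{ for some }i)=E\max_ie^{\varepsilon_i-\tau/2-x_i}.$$

Now (4) follows by inclusion and exclusion. □

**Theorem 5** *Let $d\ge3$, let the marginals be standard exponential and let $0<\lambda<\lambda_d$. The function*

$$\chi_*(s)=e^s\nu_{A_*}(y_1>s,\ y_2>s)$$

*is $2\tau$-periodic and not constant, and*

$$\liminf_{s\to\infty}\chi(s)=\min\chi_*<\max\chi_*=\limsup_{s\to\infty}\chi(s).$$

*Thus the minimum information copula has no tail dependence coefficient, and it is attracted to no extreme value copula.*

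*Proof* The two equalities and the periodicity follow from Theorem 3 and Lemma 5. We show that $\chi_*$ is not constant, writing $A$ for $A_*$. Let $q(x)=\nu_A(y_2>x\mid y_1=x)$, a continuous function. By exchangeability,

$$e^{-s}\chi_*(s)=2\int_s^\infty e^{-x}q(x)\,\mathrm dx,$$

so it is enough to show that $q$ is not constant.

Put $D=\varphi_{\tau/2}*B^{d-2}$, which is even, $2\tau$-periodic and non-increasing on $[0,\tau]$. By (6), given $y_1=c+\tau$, the variable $u=y_2-c$ has density proportional to

$$\varphi_{2\tau}(u)\,w_c(u),\qquad w_c(u)=A(c+u)D(c+u/2).$$

For $c=0$ and $c=\tau$ this density is even, so

$$\frac1{1-2q(c+\tau)}=\frac{\int_{-\tau}^\tau\sum_{k\in\mathbb Z}\varphi_{2\tau}(u+2k\tau)\,w_c(u+2k\tau)\,\mathrm du}{\int_{-\tau}^\tau\varphi_{2\tau}(u)\,w_c(u)\,\mathrm du}.\tag{11}$$

For $|u|\le\tau$, the properties of $D$ give $w_0(u+2k\tau)\le w_0(u)$ and $w_\tau(u+2k\tau)\ge w_\tau(u)$. Put

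$$r(u)=\sum_{k\in\mathbb Z}\frac{\varphi_{2\tau}(u+2k\tau)}{\varphi_{2\tau}(u)}=\sum_{k\in\mathbb Z}e^{-k^2\tau}\cosh ku,$$

and let $r_c$ be the mean of $r$ on $[-\tau,\tau]$ with weight $\varphi_{2\tau}w_c$. Then (11) is at most $r_0$ when $c=0$, and at least $r_\tau$ when $c=\tau$.

As functions of $|u|\in[0,\tau]$, both $r$ and $w_\tau/w_0$ are strictly increasing. Chebyshev's covariance inequality gives $r_0<r_\tau$. Hence $q(\tau)<q(2\tau)$. □

One might expect the oscillation to fade as the correlation tends to zero. The next theorem shows that it does not.

**Theorem 6** *Let $d\ge3$ and let the marginals be standard exponential. Put $G(u)=\int_0^u(1+v^{2-2/d})^{-1}\mathrm dv$. As $\rho\downarrow0$,*

$$\liminf_{s\to\infty}\chi(s)\to0,\qquad\limsup_{s\to\infty}\chi(s)\to\chi_d:=\max_{u>0}\frac{G(u)^2}{u\,G(\infty)}>0.$$

*Proof* By Proposition 1, $\tau\to\infty$. Write $A=A_*$ and $\theta=m/d>1/2$. Let $\zeta$ have the even density proportional to $\varphi(\tau\zeta)B(\tau\zeta-\tau)^m$, and put $\Psi(x)=Ee^{x\zeta}$. Equation (7) becomes

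$$A(x)=A(0)\,e^{x^2/(2\tau)}/\Psi(x).\tag{12}$$

We first show that $|\zeta|\to\theta$ in probability. By (12), $(\log A)''\le1/\tau$. Since $A'(\tau)=0$, it follows that $-1\le(\log A)'\le0$ on $[0,\tau]$. So the functions $\tau^{-1}\log\{A(\tau x)/A(0)\}$ are relatively compact under uniform convergence. Any limit $a$ is even, 2-periodic and non-increasing on $[0,1]$, with $a(0)=0$. By (9), $a(1)<0$.

Laplace's method, applied to the two convolutions in (7), gives

$$a(x)=m\{Q(1)-Q(1-x)\},\qquad Q(\xi)=\max_\eta\Big\{a(\eta)-\frac{(\xi-\eta)^2}{2d}\Big\}.\tag{13}$$

The maximizers for $Q(1)$ lie in $[0,2]$ and are symmetric about $1$. Let $1-\beta$ be one of them, with $0\le\beta\le1$. Since $Q(0)=0$, we have $a(1)=mQ(1)$. If $\beta=0$ this would read $a(1)=ma(1)$, so $\beta>0$.

Using $\eta=1-\beta$ in $Q(1-x)$ gives $2d\,a(x)\le-m(2\beta x-x^2)$. By monotonicity, $2d\,a\le-m\beta^2$ on $[\beta,1]$. Therefore

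$$2d\,a(\eta)+2\xi\eta-\eta^2\le\begin{cases}\eta\{2\xi-(m+1)\beta\},&0\le\eta\le\beta,\\ \xi^2-m\beta^2,&\beta\le\eta\le1.\end{cases}$$

Both bounds are non-positive when $0\le\xi\le\min(1,\sqrt m\,\beta)$. For these $\xi$ the maximum in (13) may be taken over $[0,1]$, so $Q(\xi)=-\xi^2/(2d)$. Then

$$a(1-\xi)-\frac{\xi^2}{2d}=mQ(1)+\frac{(m-1)\xi^2}{2d}$$

is strictly increasing on this range. It is maximal at $\xi=\beta$, which forces $\beta=1$. So the only maximizers for $Q(1)$ are $0$ and $2$.

Up to an additive constant, $\tau^{-1}$ times the log-density of $\zeta$ converges uniformly to

$$\max_\eta\{ma(\eta)-m(1-\zeta-\eta)^2/2-\zeta^2/2\}.$$

This is largest only at $\zeta=\theta(1-\eta)$ with $\eta\in\{0,2\}$, that is, at $\zeta=\pm\theta$. The convergence is uniform on the whole line, so we also obtain $\Psi(x)\to\cosh\theta x$. Moreover, for each $\epsilon\in(0,\theta)$ and all large $\tau$,

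$$\Psi(x)\ge\tfrac14e^{(\theta-\epsilon)|x|}\qquad(x\in\mathbb R).\tag{14}$$

Now condition $\nu_A$ on $y_1=x$, and write the latent variable as $z=\tau(\zeta-1)$. By (6), the law of $\zeta$ is the one above tilted by $e^{x\zeta}$. It therefore concentrates at $\theta$ with limiting probability $\omega(x)=(1+e^{-2\theta x})^{-1}$, and otherwise at $-\theta$.

Given $\zeta$, (12) shows that $y_2$ has density proportional to $e^{(\zeta-1)y}/\Psi(y)$. By periodicity, $y_2+2\tau$ has density proportional to $e^{(\zeta+1)y}/\Psi(y)$. Let $Y$ have density $e^{-y}\omega(y)/G(\infty)$, which is proportional to $e^{(\theta-1)y}/\cosh\theta y$. Since $1-\theta<\theta$, the bound (14) allows dominated convergence. Thus $y_2$ converges in law to $Y$ when $\zeta\to\theta$, and $y_2+2\tau$ converges in law to $-Y$ when $\zeta\to-\theta$. Hence

$$\chi_*(s)\to e^s\,P(Y>s)\int_s^\infty e^{-x}\omega(x)\,\mathrm dx=\frac{G(e^{-s})^2}{e^{-s}G(\infty)}.$$

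The convergence is locally uniform, because $e^{-s}\chi_*(s)$ is monotone.

It remains to consider $L\le s\le2\tau-L$. The two exponential tilts show that $y_2$ is stochastically increasing in $y_1$. So for these $s$,

$$\chi_*(s)\le e^{-L/2}+\nu_A(y_2>L\mid y_1=2\tau-L/2).$$

By periodicity the last term equals $\nu_A(y_2+2\tau>L\mid y_1=-L/2)$. Its upper limit as $\tau\to\infty$ is at most $\omega(-L/2)+P(-Y>L)$. These bounds tend to zero as $L\to\infty$. Thus $\min\chi_*\to0$ and $\max\chi_*\to\chi_d$, and Theorem 5 completes the proof. □

### 5.1 Example

Take standard exponential marginals. By Proposition 1, for each $d\ge3$ there is a critical correlation $\rho_d\in(0,1)$, and the tail dependence coefficient exists exactly when $\rho\ge\rho_d$. Inequality (1) implies $\tau\ge1-\rho$, so

$$\rho_d\ge1-\frac{\pi^2}{\log(d-1)}.$$

Every fixed $\rho\in(0,1)$ is therefore below the critical value when $d$ is large enough.

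For three variables, $\lambda_3=\log2/(3\pi^2)\approx0.0234$, and (1) gives $\rho_3>0.023$. At $\rho=\rho_3$, Theorem 4 gives a tail dependence coefficient of about $0.0076$. In Theorem 6 we have $G(\infty)=3\pi/(2\sqrt2)$, the maximum is attained near $u=2.1$, and $\chi_3\approx0.184$. Lowering the correlation from $\rho_3$ towards zero thus multiplies the upper limit of $\chi(s)$ by about 24. The period exceeds $2\pi^2/\log2\approx28.5$, so in three dimensions the effect concerns very rare events.

Unlike Theorem 4, Theorem 5 cannot extend to every marginal distribution with an exponential-type tail. For any $\lambda>0$, take $A$ to be the indicator of $(0,\infty)$ and normalize $\nu_A$. The result is the minimum information distribution for its own marginals and correlation. Its marginal density is asymptotic to a multiple of $e^{-x}$, and by Lemma 5 it has the Hüsler–Reiss limit.

## 6 Conclusions

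We have determined the upper tail of the minimum information copula for exponential variables with a common positive correlation, in every dimension. When $\lambda\ge\log(d-1)/(\pi^2d)$ it is of Hüsler–Reiss type, and this holds for all continuous marginals with finite variance and an exponential-type tail of rate one. Below the threshold, exponential marginals produce a cycle which is not present in the specification. For $d\ge3$, its peaks of joint exceedance survive as the correlation tends to zero.

We have proved convergence to the cycle as a set, but not convergence of its phase. The behaviour of other standard marginals below the threshold, and the case of unequal correlations, also remain open.
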